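# Price of Causality on Abstract Alphabets with Metric Distortion: Causal Reconstruction and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—The information theoretic causal rate distortion function is compared with the classical one on Polish alphabets, when the distortion is the metric of the alphabet. The price of causality is the factor in distortion lost by a causal reconstruction which is granted $M$ times the classical rate, in the worst case over horizons and sources with finite first moments. It is bounded by a Poincaré constant of the alphabet. For $M\ge2$ its exact order is shown to be $1+\log u/\log M$, where $u=\min\{p,\log d\}$ for $\ell_p^d$ with $d\ge3$, $u=d$ for the worst alphabet of doubling dimension $d$, and $u=\log N$ for the worst alphabet with $N\ge3$ letters. In the last case the best common factor in rate and distortion is $(2+o(1))\log\log N/\log\log\log N$. The separable Banach lattices with finite price are characterized.

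## I. INTRODUCTION

A reconstruction $Y^n=(Y_0,\ldots,Y_n)$ of a source $X^n$ is causal if each $Y_i$ is produced without access to $X_{i+1},\ldots,X_n$. Minimizing mutual information over such reconstructions gives the causal rate distortion function (RDF) $R^c_{0,n}(D)$. It goes back to [1], and it is formulated on Polish alphabets by Stavrou, Charalambous and Kourtellaris in [2]. It lies above the classical RDF $R_{0,n}(D)$ and below the rate of the causal codes of [3].

The loss due to causality is studied in [4] at high resolution, in [5] for stationary Gaussian sources, and in [6] for binary and Gaussian Markov sources. Bounds for general real sources are given in [7] for mean square error, and recently in [8] for a pathwise error bound. These general bounds are additive, with a constant for each real coordinate, so they say little when the rate per coordinate is small. On abstract alphabets, zero-delay codes are shown in [9] to attain the causal RDF up to an additive logarithmic term, which leaves open how far the causal RDF is from the classical one.

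This paper asks which alphabets make causality expensive. The distortion is the metric of the alphabet, the source is arbitrary, and the comparison is multiplicative. The following results are obtained.

1. On every Polish alphabet, any reconstruction can be made causal at $M$ times the rate. The distortion grows by at most a Poincaré constant of the alphabet, up to an arbitrarily small term (Theorem 3.2).
2. For $M\ge2$ the order of the unavoidable factor is determined for $\ell_p^d$, and for the worst alphabets of given doubling dimension or cardinality (Theorem 4.4). For example, at twice the rate, the maximum norm on $\mathbb R^d$ costs a factor of order $\log\log d$ as $d\to\infty$.
3. For $N$ letters the leading constant is determined when $M\to\infty$ and $\log M=o(\log\log N)$ (Theorem 4.5).
4. On a separable Banach lattice the factor is finite if and only if the lattice is $p$-concave for some $p<\infty$ (Theorem 4.6).

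**Price of Causality.** The quantity in these statements is the following.

**Definition 1.1** (Price of Causality). For a metric alphabet $\mathcal X$ and $M>1$, let $\kappa_{\mathcal X}(M)$ be the infimum of all $\kappa>0$ such that
$$R^c_{0,n}(\kappa D)\le M\,R_{0,n}(D)\tag{1}$$
for every $n$, every $D>0$, and every source on $\mathcal X$ with finite first moments. It is infinite if there is no such $\kappa$.

Several ideas are borrowed. The causal kernel solves at each time an information bottleneck problem [10], [11], whose relation to strong data processing is known from [12]. The Poincaré constant is a variant of a nonlinear spectral gap [13], with entropy contraction in place of a spectral hypothesis. The level set argument of Section III-B is modelled on Indyk's nearest neighbor search in $\ell_\infty^d$ [14]. The orders $\log\log d$ and $\log p$ also occur in that problem [14]–[16]. The lower bound uses a shrinking set of candidates, as is customary for online set cover [17].

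## II. PROBLEM FORMULATION

Logarithms are natural unless a base is shown, $h$ is the binary entropy, $\mathbb D$ is relative entropy, and $[b]=\{1,\ldots,b\}$. The source and reconstruction alphabets are the same complete separable metric space $(\mathcal X,\rho)$, with at least two points. Sources satisfy $E\rho(X_i,x)<\infty$ for $x\in\mathcal X$. No stationarity is assumed.

### A. Classical and Causal Rate Distortion Functions

**Definition 2.1.** The classical RDF is
$$R_{0,n}(D)=\inf\Big\{\frac{I(X^n;Y^n)}{n+1}:\ \frac1{n+1}\sum_{i=0}^nE\rho(X_i,Y_i)\le D\Big\}.$$
The causal RDF $R^c_{0,n}(D)$ is the same infimum over kernels of the form $\otimes_{i=0}^nq_i(dy_i;y^{i-1},x^i)$.

A kernel has this form exactly when it can be realized as $Y_i=f_i(X^i,\zeta)$, with $\zeta$ independent of the source. Let $\kappa_N(M)$ be the supremum of $\kappa_{\mathcal X}(M)$ over alphabets with at most $N$ points. An alphabet has doubling dimension at most $d$ if every closed ball is covered by $2^d$ closed balls of half the radius.

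**Lemma 2.2.**

1) $\kappa_{\mathcal X}(M)\ge1$.

2) If $(\mathcal F,\rho')$ is finite and $\phi:\mathcal F\to\mathcal X$ satisfies $\rho'(x,y)\le\rho(\phi(x),\phi(y))\le\alpha\rho'(x,y)$, then $\kappa_{\mathcal F}(M)\le2\alpha\,\kappa_{\mathcal X}(M)$.

*Proof.* 1) Let $X_0$ be uniform on two points at distance $2D$, so that $R_{0,0}(D)=0$. By the triangle inequality, a reconstruction with distortion at most $\kappa D$ lets one guess $X_0$ with error probability at most $\kappa/2$. For $\kappa<1$, Fano's inequality gives $R^c_{0,0}(\kappa D)\ge\log2-h(\kappa/2)>0$.

2) The map $\phi$ preserves information and multiplies distortion by at most $\alpha$. Moving a reconstruction of a $\phi(\mathcal F)$-valued source to the nearest point of $\phi(\mathcal F)$ preserves causality, does not increase information, and at most doubles distortion. ∎

### B. Contracting Pairs

**Definition 2.3** (Poincaré Constant). Let $X,Y$ take finitely many values, with $\mu=P_X$ and $W=P_{Y|X}$. The pair $(X,Y)$ is *$M$-contracting* if
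$$\mathbb D(\nu W\|\mu W)\le M^{-1}\,\mathbb D(\nu\|\mu)\quad\text{for all }\nu\ll\mu.$$
Let $\gamma_{\mathcal X}(M)$ be the infimum of all $\gamma$ such that every $M$-contracting pair with values in $\mathcal X$ satisfies
$$\inf_{c\in\mathcal X}E\rho(X,c)\le\gamma\,E\rho(X,Y).$$

## III. EXISTENCE OF CAUSAL RECONSTRUCTION

This section bounds $\kappa_{\mathcal X}$ by $\gamma_{\mathcal X}$, whose definition does not involve time, and then estimates $\gamma_{\mathcal X}$.

### A. The Reconstruction Kernel

**Lemma 3.1.** Let $X,Y$ take finitely many values. There is a finitely valued $U$ such that $U\Leftrightarrow X\Leftrightarrow Y$ is a Markov chain and

1) $I(U;X)\le M\,I(U;Y)$;

2) conditionally on each value of $U$, the pair $(X,Y)$ is $M$-contracting.

*Proof.* Put $\Phi(\nu)=H(\nu)-MH(\nu W)$. Choosing $U$ amounts to writing $\mu$ as a finite mixture of posteriors $\mu_u$, and
$$M\,I(U;Y)-I(U;X)=E\Phi(\mu_U)-\Phi(\mu).\tag{2}$$
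The graph of $\Phi$ has a compact convex hull, so (2) attains its maximum. The maximum is non-negative, since $U$ may be constant. This gives 1).

Let $\nu\ll\mu_u$. For small $\eta>0$, split the posterior further as $\mu_u=\eta\nu+(1-\eta)\nu_\eta$. Since $\nu_\eta-\mu_u=O(\eta)$, the value of (2) changes by
$$\eta\,P(U=u)\big[M\,\mathbb D(\nu W\|\mu_uW)-\mathbb D(\nu\|\mu_u)\big]+O(\eta^2).$$
By maximality the bracket is not positive, which is 2). ∎

**Theorem 3.2.** For every alphabet and every $M>1$, $\kappa_{\mathcal X}(M)\le\gamma_{\mathcal X}(M)$.

*Proof.* Assume $\gamma=\gamma_{\mathcal X}(M)<\infty$. Let $Y^n$ be any reconstruction with distortion at most $D$, and let $\eta>0$. Round to the nearest of sufficiently many terms of a dense sequence. This gives finitely valued functions $\tilde X_i$ of $X_i$ and $\tilde Y_i$ of $Y_i$ with $E\rho(X_i,\tilde X_i)\le\eta$ and $E\rho(Y_i,\tilde Y_i)\le\eta$.

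Construct $U_0,\ldots,U_n$ in order. Given $U^{i-1}=u^{i-1}$, apply Lemma 3.1 to the conditional law of $(\tilde X_i,\tilde Y_i)$. Draw $U_i$ from the resulting kernel, using only $(\tilde X_i,U^{i-1})$ and fresh randomness. Then $U^n$ is causal, and $U^n\Leftrightarrow X^n\Leftrightarrow Y^n$. Therefore
$$
\begin{aligned}
I(X^n;U^n)&=\sum_iI(\tilde X_i;U_i|U^{i-1})\le M\sum_iI(\tilde Y_i;U_i|U^{i-1})\\
&\le M\,I(Y^n;U^n)\le M\,I(X^n;Y^n).
\end{aligned}
$$
Given $U^i$, the pair $(\tilde X_i,\tilde Y_i)$ is $M$-contracting. Hence there is a function $\hat Y_i$ of $U^i$ with
$$E\rho(\tilde X_i,\hat Y_i)\le\gamma\,E\rho(\tilde X_i,\tilde Y_i)+\eta.$$
The reconstruction $\hat Y^n$ is causal and satisfies $I(X^n;\hat Y^n)\le M\,I(X^n;Y^n)$. Its distortion is at most $\gamma(D+2\eta)+2\eta$. Since $\eta$ is arbitrary, (1) holds for every $\kappa>\gamma$. ∎

### B. Estimates of the Poincaré Constant

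Fix an $M$-contracting pair with values in $\mathcal X$, and put $\delta=E\rho(X,Y)$. Let $Z_0,Z_1,\ldots$ be the stationary Markov chain on the support of $\mu$ whose transition kernel $P$ applies $P_{Y|X}$ and then $P_{X|Y}$. The triangle and data processing inequalities give
$$E\rho(Z_0,Z_J)\le2J\delta,\qquad \mathbb D(\nu P^J\|\mu)\le M^{-J}\,\mathbb D(\nu\|\mu).\tag{3}$$

**Lemma 3.3.**

1) If $\mu(A)\le1/2$ and $P^J(x,A)\ge7/8$ for all $x\in B$, then $\mu(B)\le\mu(A)^{M^J/4}$.

2) Let $1\le p<\infty$, $\theta\ge1$ and $M^J\ge4p\theta$. For a real function $f$ with median $0$ under $\mu$, put
$$a(x)=E\big[\,|f(Z_J)-f(x)|\ \big|\ Z_0=x\big],\qquad g=(|f|-8a)_+.$$
Then $\|g\|_{L_p(\mu)}\le2^{1-\theta}\|f\|_{L_1(\mu)}$.

3) If $M\ge2$ and $f$ is $1$-Lipschitz with median $m_f$, then $E|f(X)-m_f|\le96\delta$.

*Proof.* 1) Assume $\mu(B)>0$ and take $\nu=\mu(\cdot|B)$ in (3). Data processing through the indicator of $A$ gives
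$$M^{-J}\log\frac1{\mu(B)}\ge\frac78\log\frac1{\mu(A)}-h(1/8)\ge\frac14\log\frac1{\mu(A)},$$
because $h(1/8)\le\frac58\log2$.

2) For $v\ge0$ let $A_v^\pm=\{\pm f>v\}$ and $B_v^\pm=\{g>v,\ \pm f>0\}$. By Markov's inequality, $P^J(x,A_v^\pm)\ge7/8$ for $x\in B_v^\pm$. Part 1) gives
$$\mu(B_v^\pm)^{1/p}\le\mu(A_v^\pm)^\theta\le2^{1-\theta}\mu(A_v^\pm).$$
Now apply Minkowski's inequality to $g=\int_0^\infty(1_{B_v^+}+1_{B_v^-})\,dv$.

3) Apply 2) to $f-m_f$ with $p=1$, $\theta=2$, $J=3$. By (3), $E|f-m_f|\le\frac12E|f-m_f|+48\delta$. ∎

A Banach lattice is *$p$-concave* with constant $C\ge1$ if $(\sum_j\|x_j\|^p)^{1/p}\le C\|(\sum_j|x_j|^p)^{1/p}\|$ for all finite families. For $p<\infty$, the spaces $\ell_p^d$, $\ell_p$ and $L_p$ are $p$-concave with constant $1$.

**Theorem 3.4.**

1) If $\mathcal X$ is a separable Banach lattice which is $p$-concave with constant $C$, where $p<\infty$, then for $M>1$
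$$\gamma_{\mathcal X}(M)\le32\big\lceil\log_M\big(4p(2+\log_2C)\big)\big\rceil.$$

2) If $\mathcal X$ has doubling dimension at most $d$, where $d\ge1$, then for $M\ge2$
$$\gamma_{\mathcal X}(M)\le64\lceil\log_M(20d)\rceil+96.$$

3) If $\mathcal X$ has at most $N$ points, where $N\ge3$, then for $M\ge2$
$$\gamma_{\mathcal X}(M)\le\frac{2\log_M\log N+100}{1-(2M)^{-1/2}}.$$

*Proof.* 1) Take $\theta=2+\log_2C$ and $J=\lceil\log_M(4p\theta)\rceil$. With $A$ ranging over subsets of the support of $\mu$, define the lattice elements
$$c=\bigwedge_{\mu(A)\ge1/2}\ \bigvee_{x\in A}x,\qquad a(x)=E\big[\,|Z_J-x|\ \big|\ Z_0=x\big],\qquad g(x)=(|x-c|-8a(x))_+.$$
Keep $\mu$ and $P$ fixed, and replace the finitely many values of $X$ by arbitrary real numbers. Then $c$ is a median, and Lemma 3.3-2) reads
$$\big(E\,g(X)^p\big)^{1/p}\le\frac1{2C}\,E|X-c|.\tag{4}$$
An inequality between continuous positively homogeneous functions of finitely many real variables remains valid in every Banach lattice [18, Theorem 1.d.1]. In $\ell_p$ this simply means applying it in each coordinate. Hence (4) holds in $\mathcal X$, and $p$-concavity gives
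$$E\|g(X)\|\le\big(E\|g(X)\|^p\big)^{1/p}\le\tfrac12\big\|E|X-c|\big\|\le\tfrac12E\|X-c\|.$$
Also $|X-c|\le g(X)+8a(X)$, and $E\|a(X)\|\le2J\delta$ by (3). Thus $E\|X-c\|\le32J\delta$.

2) Take $J=\lceil\log_M(20d)\rceil$ and $r=32J\delta$. By (3), the set
$$G=\{x:E[\rho(x,Z_J)\,|\,Z_0=x]\le4J\delta\}$$
has measure at least $1/2$. Choose a maximal set of points $z$ in the support of $\mu$ with mutual distances greater than $r$. Let $A_z$ be the closed ball of radius $2r$ about $z$, and let $B_z$ be the part of $G$ within distance $r$ of $z$.

The sets $B_z$ cover $G$, and $P^J(x,A_z)\ge7/8$ on $B_z$. A ball of radius $2r$ is covered by $4^d$ balls of radius $r/2$, so each point lies in at most $4^d$ of the sets $A_z$. If $\mu(A_z)\le1/2$ for all $z$, Lemma 3.3-1) gives the contradiction
$$\tfrac12\le\sum_z\mu(A_z)^{5d}\le2^{1-5d}\,4^d\le\tfrac14.$$
So for some $z$ the function $\rho(z,\cdot)$ has a median at most $2r$. By Lemma 3.3-3), $E\rho(X,z)\le(64J+96)\delta$.

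3) Take $J=\lceil\log_M\log N\rceil+1$. Applying (3) to point masses gives $I(Z_0;Z_J)\le M^{-J}\log N\le1/M$. Let $\chi$ be the pointwise minimum of the law of $(Z_0,Z_J)$ and of $\mu\times\mu$. By Pinsker's inequality, $\chi$ has mass at least $1-(2M)^{-1/2}$.

Put $\Delta=\min_cE\rho(X,c)$ and $f_x=\rho(x,\cdot)$. Then
$$\rho(x,x')\ge\Delta-\big(Ef_x(X)-f_x(x')\big)_+.$$
For fixed $x$, the last term has $\mu$-mean $\frac12E|f_x-Ef_x|\le E|f_x-m_{f_x}|\le96\delta$. Integration against $\chi$ yields $2J\delta\ge(1-(2M)^{-1/2})\Delta-96\delta$. ∎

## IV. OPTIMALITY OF THE BOUNDS

This section constructs a stationary ergodic source for which the preceding estimates are tight. A non-causal code needs only a fraction $1/q$ of a string of hidden bits, selected by a label. The label is disclosed in rounds, and what a causal encoder has sent so far is of little use in the next round unless it nearly determines the whole string.

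### A. The Alphabet and the Source

Fix $0<\epsilon\le1/16$, a prime power $q$, and integers $s>K\ge1$ such that $Q=q^{s-K}-1$ satisfies
$$\epsilon^3Q\ge16\,(sK\log q+2).\tag{5}$$
Let $\mathcal I=\mathbb F_q^s\setminus\{0\}$ and $m=|\mathcal I|$. Let $\mathcal C\subset\mathbb F_q^{\mathcal I}$ be the set of the $q^s$ linear functionals, and write $\ker c=\{i\in\mathcal I:c(i)=0\}$.

The alphabet $\mathcal A$ consists of the *words* $x\in\{0,1\}^{\mathcal I}$ and the *fragments* $(c,x|_{\ker c})$, $c\in\mathcal C$. Join each word to each of its fragments, and let $\rho$ be the minimum of the graph distance and $2K+1$. Since $m\ge8$ by (5),
$$|\mathcal A|\le(m+2)2^m\le\exp(q^s).\tag{6}$$

Any $K$ functionals have at least $Q$ common zeros in $\mathcal I$. For each $T\in\mathcal C^K$ fix a set $B(T)$ of exactly $Q$ of them. For $y\in\mathcal A$ let $\bar y$ be the word obtained by filling any missing coordinates with zeros. A path of length at most $2K$ starting at a word meets at most $K$ fragments. Hence, for every word $x$,
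$$\rho(x,y)\le2K\ \Longrightarrow\ x=\bar y\ \text{on }B(T)\ \text{for some }T\in\mathcal C^K.\tag{7}$$

One block of the source is generated as follows.

**S1**: *The label.* Put $k=\lceil m^2/\epsilon\rceil$. For $t=k,k-1,\ldots,1$ define
$$\pi_t=q^{(s-m)b_{t+1}\cdots b_k},\qquad b_t=\lceil k/(\epsilon^2\pi_t)\rceil,$$
where an empty product is $1$. The label $S=(S_1,\ldots,S_k)$ is uniform on $\Lambda=[b_1]\times\cdots\times[b_k]$. Write $S^t=(S_1,\ldots,S_t)$.

**S2**: *The hidden bits.* Put $\Omega=\mathbb F_q^\Lambda$ and $\omega=|\Omega|$, so that $\omega\ge k/\epsilon$. The bits $\xi=(\xi_z)_{z\in\Omega}$ are fair, independent, and independent of $S$.

**S3**: *The rounds.* A *window* is a matrix $w\in\mathbb F_q^{\mathcal I\times\Lambda}$. Its rows $w_i$ are elements of $\Omega$, and it defines the word $\xi(w)=(\xi_{w_i})_{i\in\mathcal I}$. A window is *$t$-admissible* if its column $\sigma$ lies in $\mathcal C$ for every $\sigma\in\Lambda$ beginning with $S^t$. Such windows form a fraction $\pi_t$ of all windows, and $1/\pi_t$ is an integer. Round $t$ lists $\xi(w)$ for the $t$-admissible $w$ in lexicographic order of $w$, each repeated $1/\pi_t$ times.

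The block $\mathbf X$ consists of rounds $1,\ldots,k$ and has length $L=k\omega^m$. Note that, given $S^t$, each row of a uniformly chosen $t$-admissible window is uniform on $\Omega$. Indeed, the columns are independent, and a random functional is uniform at each nonzero point.

**Lemma 4.1.**

1) The block has a reconstruction with distortion $1$ at every letter and entropy at most $(2\omega/q)\log2$.

2) Every causal reconstruction $\mathbf Y$ of the block with average distortion $D$ satisfies
$$I(\mathbf X;\mathbf Y)\ge\Big(1-7\epsilon-\frac D{2K+1}\Big)\,\omega\log2.$$

*Proof.* 1) Describe $S$ and the $\omega/q$ bits $\xi_z$ with $z(S)=0$. For every listed window $w$, the column indexed by $S$ is some $c\in\mathcal C$, and $\xi_{w_i}$ has been described for all $i\in\ker c$. Output the fragment $(c,\xi(w)|_{\ker c})$. The entropy bound follows from $\log_2|\Lambda|\le q^{|\Lambda|-1}=\omega/q$.

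2) Realize $\mathbf Y$ with randomness $\zeta$ independent of $(\xi,S)$. Let $V_t$ consist of $S^t$ and the outputs of rounds $1,\ldots,t$, with $V_0$ constant. By causality $V_{t-1}$ is a function of $(\xi,S^{t-1},\zeta)$, so
$$S_t\ \text{is independent of}\ (\xi,V_{t-1}).\tag{8}$$
Order $\Omega$ and define, at the realized values,
$$\psi_t(z)=1-P(\xi_z\,|\,\xi_{<z},V_t),\qquad\bar\psi_t=\frac1\omega\sum_z\psi_t(z).$$
Put $\beta=\epsilon^2/8$, so that (5) reads $\epsilon\beta Q/2\ge sK\log q+2$. Call a position a *success* if its distortion is at most $2K$. Let $g_t$ be the probability that $\bar\psi_{t-1}\ge\beta$ and that a uniformly chosen position of round $t$ is a success.

*Step 1: a window of round $t$ looks uniform from the past.* Fix $t$ and write $\psi=\psi_{t-1}$. Call a window $w$ *good* if its rows are distinct and
$$\sum_{i\in B(T)}\psi(w_i)\ge\beta Q/2\quad\text{for every }T\in\mathcal C^K.$$
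Condition on a value of $(\xi,V_{t-1})$ with $\bar\psi_{t-1}\ge\beta$. This fixes $\psi$. A window drawn uniformly from all windows has independent uniform rows. By the Chernoff bound and (5), it fails to be good with probability at most
$$m^2/\omega+q^{sK}e^{-\beta Q/8}\le\epsilon+e^{-1/(2\epsilon)}\le2\epsilon.$$

By (8), the window at a uniform position of round $t$ has density
$$\frac1{b_t\pi_t}\sum_{j=1}^{b_t}1\{w\text{ is }t\text{-admissible when }S_t=j\}$$
with respect to the uniform law. The indicators involve disjoint sets of columns, so under the uniform law they are independent with mean $\pi_t$. The density thus has variance at most $1/(b_t\pi_t)\le\epsilon^2$, and the two laws are within $\epsilon$ in total variation. Hence this window fails to be good with conditional probability at most $3\epsilon$.

*Step 2: successes cost information.* Let $\Theta$ be a list of $r=\lfloor\omega/m^2\rfloor$ independent uniform positions of round $t$, independent of everything else. If the $j$th position is a success, let $T_j$ be the first tuple furnished by (7), and let $\Gamma_j\subset\Omega$ be the set of rows of its window indexed by $B(T_j)$. Otherwise put $T_j=*$ and $\Gamma_j=\emptyset$.

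The variable $V'=(V_t,\Theta,T_1,\ldots,T_r)$ determines the set $\Gamma=\bigcup_j\Gamma_j$ and the bits $\xi_z$, $z\in\Gamma$. By the chain rule,
$$I(\xi;V'|V_{t-1})=\sum_zE\,\mathbb D\big(P_{\xi_z|\xi_{<z},V'}\,\big\|\,P_{\xi_z|\xi_{<z},V_{t-1}}\big)\ge E\sum_{z\in\Gamma}\psi(z),\tag{9}$$
since for $z\in\Gamma$ the divergence equals $-\log(1-\psi(z))\ge\psi(z)$.

By Step 1, each sampled position is a success with a good window with probability at least $g_t-3\epsilon$. Given $S^t$, the sampled windows are independent and have uniform rows. Thus $E|\Gamma_j\cap\Gamma_{j'}|\le m^2/\omega$ for $j\ne j'$. As $0\le\psi\le1$, inclusion-exclusion gives
$$E\sum_{z\in\Gamma}\psi(z)\ge r(g_t-3\epsilon)\frac{\beta Q}2-\frac r2.$$
On the other hand, each $T_j$ takes at most $q^{sK}+1$ values, so
$$I(\xi;V'|V_{t-1})\le I(\xi;V_t|V_{t-1})+r(sK\log q+1).$$
Combining these bounds with (9) and (5),
$$I(\xi;V_t|V_{t-1})\ge r\,\frac{\beta Q}2\,(g_t-4\epsilon).$$
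The left sides sum over $t$ to at most $\omega\log2$. Since $r\ge\omega/(2m^2)$ and $\beta Q/2\ge2$,
$$\frac1k\sum_{t=1}^kg_t\le4\epsilon+\frac{m^2}k\le5\epsilon.$$
Let $\tau$ be the first $t\in\{0,\ldots,k-1\}$ with $\bar\psi_t<\beta$, and let $\tau=\infty$ if there is none. A position which is not a success has distortion $2K+1$. Therefore
$$\frac D{2K+1}\ge1-5\epsilon-P(\tau<\infty).\tag{10}$$

*Step 3: if $\tau<\infty$, nearly all of $\xi$ has been sent.* On $\{\tau=t\}$, guess each $\xi_z$ by its most probable value given $(\xi_{<z},V_t)$, with a fixed rule for ties. A wrong guess has $\psi_t(z)\ge1/2$, so fewer than $2\beta\omega$ guesses are wrong. Together with $V_t$, the set of wrong guesses determines $\xi$. Since $h(x)\le2\sqrt x\log2$, this leaves at most $e^{\omega h(2\beta)}\le2^{\epsilon\omega}$ possible values of $\xi$.

Moreover $H(\tau)\le\log(k+1)\le\epsilon\omega\log2$. It follows that
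$$H(\xi|V_k)\le H(\tau)+H(\xi|V_k,\tau)\le\big(2\epsilon+P(\tau=\infty)\big)\,\omega\log2.$$
Finally,
$$I(\mathbf X;\mathbf Y)=I(\xi,S;\mathbf Y)\ge I(\xi;\mathbf Y|S)=I(\xi;V_k)\ge\big(P(\tau<\infty)-2\epsilon\big)\,\omega\log2,$$
and (10) completes the proof. ∎

**Theorem 4.2.** Under (5), there are a stationary ergodic source on $\mathcal A$ and a number $R_*>0$ such that, for all $D>0$,
$$\limsup_{n\to\infty}R_{0,n}(1)\le R_*,\qquad\liminf_{n\to\infty}R^c_{0,n}(D)\ge\frac q2\Big(1-7\epsilon-\frac D{2K+1}\Big)R_*.$$

*Proof.* Concatenate independent copies of the block and shift by an independent phase $\varphi$, uniform on $[L]$. This source is stationary and ergodic. Put $R_*=2\omega\log2/(qL)$. Describing $\varphi$ and applying Lemma 4.1-1) to each block gives the first bound.

Let $Y^n$ be causal. Then $I(X^n;Y^n)=I(X^n,\varphi;Y^n)\ge I(X^n;Y^n|\varphi)$. Given $\varphi$, there are $(n+1)/L+O(1)$ complete blocks. They are independent, so the information is at least the sum of the informations between each block and its reconstruction. Each of these reconstructions is causal, because the earlier blocks can be included in $\zeta$. The bound of Lemma 4.1-2) is affine in the distortion. Summing it over blocks and averaging over $\varphi$ gives the second bound. ∎

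### B. Properties of $\kappa_{\mathcal X}(M)$

Write $\lambda=\log\log N$.

**Lemma 4.3.** For each $0<\epsilon\le1/16$ there is $N_0(\epsilon)$ such that, for all $N\ge N_0(\epsilon)$ and $M>1$,
$$\kappa_N(M)\ge(1-8\epsilon)\Big(\frac{2(\lambda-3\log\lambda)}{\log(4M/\epsilon)}-3\Big).$$

*Proof.* Let $q$ be the power of two in $[2M/\epsilon,4M/\epsilon)$, and put
$$s=\lfloor\lambda/\log q\rfloor,\qquad K=s-\lceil3\log\lambda/\log q\rceil.$$
It suffices to show $\kappa_N(M)\ge(1-8\epsilon)(2K+1)$. For $K\le0$ this follows from Lemma 2.2-1).

Let $K\ge1$. Then $q^{s-K}\ge\lambda^3$ and $sK\log q\le\lambda^2$, so (5) holds for $N\ge N_0(\epsilon)$. By (6), $|\mathcal A|\le N$. If $\kappa<(1-8\epsilon)(2K+1)$, Theorem 4.2 gives $\liminf_nR^c_{0,n}(\kappa)>(q\epsilon/2)R_*\ge MR_*$. Hence (1) fails at $D=1$ for all large $n$. ∎

**Theorem 4.4** (Order of the Price). There is an absolute constant $C_0$ such that, for every $M\ge2$,
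$$\frac1{C_0}\Big(1+\frac{\log u}{\log M}\Big)\le\kappa\le C_0\Big(1+\frac{\log u}{\log M}\Big)$$
in each of the following cases.

1) $\kappa=\kappa_N(M)$ and $u=\log N$, where $N\ge3$.

2) $\kappa$ is the supremum of $\kappa_{\mathcal X}(M)$ over alphabets of doubling dimension at most $d$, and $u=d$, where $d$ is a positive integer.

3) $\kappa=\kappa_{\ell_p^d}(M)$ and $u=\min\{p,\log d\}$, where $1\le p\le\infty$, $3\le d\le\infty$, and $p,d$ are not both infinite.

*Proof.* The upper bounds follow from Theorems 3.2 and 3.4. In case 3) with $p>u=\log d$, use also $\|\cdot\|_p\le\|\cdot\|_u\le e\|\cdot\|_p$, which gives $\gamma_{\ell_p^d}\le e\,\gamma_{\ell_u^d}$.

For bounded $u$ the lower bounds follow from $\kappa\ge1$, so let $u$ be large. In case 1), Lemma 4.3 with $\epsilon=1/16$ gives $\kappa\ge\lambda/(14\log M)-3/2$. Together with $\kappa\ge1$ this suffices. Case 2) follows, since an alphabet with at most $2^d$ points has doubling dimension at most $d$.

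In case 3) take $N=\lfloor e^u\rfloor\le d$. A metric space with at most $N$ points embeds isometrically in $\ell_\infty^N$ by $x\mapsto\rho(x,\cdot)$. On $\mathbb R^N$ one has $\|\cdot\|_\infty\le\|\cdot\|_p\le e\|\cdot\|_\infty$. Lemma 2.2-2) gives $\kappa\ge\kappa_N(M)/(2e)$. ∎

**Theorem 4.5** (Leading Constant). If $N\to\infty$, $M\to\infty$ and $\log M=o(\log\log N)$, then
$$\kappa_N(M)=(2+o(1))\frac{\log\log N}{\log M}.$$
Consequently, let $C_N$ be the infimum of all $C>1$ such that $R^c_{0,n}(CD)\le C\,R_{0,n}(D)$ for all $n$, all $D>0$ and all sources on metric alphabets with at most $N$ points. Then
$$C_N=(2+o(1))\frac{\log\log N}{\log\log\log N}.$$

*Proof.* The upper bound on $\kappa_N(M)$ follows from Theorems 3.2 and 3.4-3). The lower bound is Lemma 4.3 with $\epsilon$ arbitrarily small. For $M=c\lambda/\log\lambda$ with $c>0$ fixed, this gives $\kappa_N(M)/M\to2/c$. Thus, for large $N$, $C_N\le M$ if $c>2$ and $C_N\ge M$ if $c<2$. ∎

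**Theorem 4.6** (Banach Lattices). Let $\mathcal X$ be a separable Banach lattice with the norm distortion. If $\mathcal X$ is $p$-concave for some $p<\infty$, then $\kappa_{\mathcal X}(M)<\infty$ for every $M>1$. Otherwise $\kappa_{\mathcal X}(M)=\infty$ for every $M>1$.

*Proof.* The first claim follows from Theorems 3.2 and 3.4-1). A Banach lattice which is not $p$-concave for any finite $p$ contains, for every $N$, a subspace $2$-isomorphic to $\ell_\infty^N$ [18, Theorems 1.f.7 and 1.f.12]. Then $\kappa_{\mathcal X}(M)\ge\kappa_N(M)/4$ by Lemma 2.2-2), and this is unbounded in $N$ by Lemma 4.3. ∎

Thus the price is finite on $L_p[0,1]$ for $p<\infty$, and infinite on $C[0,1]$. Compactness of the alphabet, which is assumed in [2] for the existence of an optimal kernel, does not bound the price. The compact set $\{x\in c_0:|x_j|\le1/j\}$ contains a rescaled copy of every finite metric space, so its price is infinite.

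## V. CONCLUSION

For metric distortion, the gap between the causal and classical RDFs is bounded by a Poincaré constant of the alphabet, uniformly over sources and horizons. For $M\ge2$ the bound has the correct order for $\ell_p^d$ and for the worst alphabets of given doubling dimension or cardinality. The lower bounds also apply to causal codes, whose rate is at least the causal RDF. The upper bounds concern the information quantity, and they pass to zero-delay codes with the additive term of [9]. It remains open whether $\kappa_{\mathcal X}$ and $\gamma_{\mathcal X}$ are comparable for every alphabet, and what the exact order is as $M\downarrow1$.
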